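# The Value of Demand Forecasts When a UAV Hovers and Serves on One Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that sells mobile service pays for waiting and for serving from the same battery. We ask how much it gains from knowing future demand. We assume Poisson arrivals, i.i.d. payments with a finite second moment, and a fixed energy cost per service, and we let the battery size $B$ grow. Without a forecast, one flat acceptance threshold $\theta$ is known to be within a constant of optimal. If the payments have a positive density at $\theta$, we prove that a forecast of the arrival times, with an arbitrarily noisy signal of each payment, is worth $(C+o(1))B^{1/3}$ for an explicit $C>0$. A single shift of the threshold collects almost all of this gain. For a perfect forecast we drop the density assumption. The gain is bounded if $\theta$ lies outside the support of the payments, and otherwise we determine it up to a factor $1+o(1)$. Every growth exponent in $(0,1/2]$ occurs. Finally, in the worst case over arrival rates and payment distributions, the ratio of clairvoyant to online profit tends to 2.

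## I. Introduction

A UAV that provides Internet access, edge computing or caching at a hotspot has only one resource. Energy spent on hovering lets it meet more users, and energy spent on service lets it sell to more of them. Wang and Duan [1] introduced this trade-off. Their UAV first divides its battery into a hovering time and a service capacity, and then prices dynamically as in Gallego and van Ryzin [2]. They compare it with a UAV that sees each valuation on arrival, and they set aside knowledge of future users as a trivial case. Once the battery is divided, that case is indeed only a sorting problem. But an operator who has a forecast, say from advance bookings, can let it decide the division. How much is the forecast then worth?

With a fixed capacity and horizon, the value of a perfect forecast is the regret of the multisecretary problem, which is well understood. It is bounded for finitely many values [3], and logarithmic for a density bounded above and below on an interval [4], [5]. It can be log-squared when the support has a gap [7], and it becomes polynomial as the mass near the gap thins out [6]. In ratio terms, an online seller with $k$ units earns at least $1-1/\sqrt{k+3}$ of the clairvoyant profit [8]. None of these models lets the seller exchange capacity for time. Boursier *et al.* [9] do charge waiting and working to one budget, and they show that a flat threshold loses only a constant. Their benchmark, however, is the best online policy.

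We show that the exchange leads to different laws. Our main contributions are as follows.

- *Energy allocation without a forecast (Section III):* We write the profit of any policy as a linear term, plus a martingale evaluated at the hovering time, minus a loss. This recovers the flat-threshold bound of [9]. It also shows that a UAV that divides its battery in advance cannot beat the flat threshold by more than a constant, even if it later learns all demand.
- *Value of a perfect forecast (Section IV):* For every payment distribution with a finite second moment, we either prove that the value is bounded or find its exact asymptotics. If the mass within distance $z$ of the threshold is of order $z^\beta$, the value is of order $B^{1/(2+\beta)}$. Thin mass therefore lowers the regret, whereas it raises the regret in [6]. The worst-case profit ratio tends to 2 instead of 1.
- *A cube-root law for noisy forecasts (Section V):* Under a positive density at the threshold, we find the exact coefficient of $B^{1/3}$ for every forecast consisting of the arrival times and one signal per user. Arrival times alone already give this order.

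Cube-root corrections to the maximum of a process with a peaked mean are classical [10]–[13], and we take the Brownian constant from [11], [12]. Splitting a payment into a threshold and a surplus goes back to Samuel-Cahn [14]. To our knowledge, the value of foresight under a shared budget has not been determined before. Our treatment of general distributions rests on reversing the arrival process at the flat rule's random stopping time.

## II. System Model and Problem Formulation

We use the continuous-time model of [1]. The UAV reaches a hotspot with energy $B$. Hovering uses one unit of energy per unit time, and serving a user uses $c>0$ units and takes no time. Users arrive at the times $t_1<t_2<\cdots$ of a Poisson process of rate $\alpha$ and cannot be recalled. A set $S$ of served users is feasible if

$$t_i\le \tau(S):=B-c|S|\quad\text{for all } i\in S. \tag{1}$$

We call $\tau=\tau(S)$ the hovering time. It is the moment the battery is empty, so it is a stopping time of the policy.

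Serving user $i$ brings a payment $x_i$, which the UAV sees on arrival. The user also carries a signal $s_i$. The pairs $(x_i,s_i)$ are i.i.d. copies of $(x,s)$, independent of the arrival times, and their law is known.

**Assumption 2.1.** $\mathbb P(x>0)>0$, $\mathbb E|x|<\infty$ and $\mathbb E(x^+)^2<\infty$.

This assumption holds throughout. Let $V(B)$ be the optimal expected profit without a forecast. Let $V_s(B)$ be the optimum when all pairs $(t_i,s_i)$ are known at time 0. A constant signal reveals only the arrival times. The signal $s=x$ is a *perfect forecast*, with optimum $\hat V(B)=\mathbb E\max_S\sum_{i\in S}x_i$. Limits are taken as $B\to\infty$, with everything else fixed unless we say otherwise.

The model also covers the private valuations of [1]. Suppose the valuations $v\ge0$ have a finite second moment, a CDF $F$ with a positive density $f$ on an interval support, and a strictly increasing virtual valuation $\phi(v)=v-(1-F(v))/f(v)$. Take $x=\phi(v)$. Myerson's identity [15] states that $\mathbb E[\phi(v);v\ge p]=p(1-F(p))$ for $p$ in the support. Hence a posted-price policy earns, in expectation, the sum of $x_i$ over its buyers, and a flat threshold on $x$ is a flat price. With no forecast, or with arrival times only, our lower bounds use only flat thresholds, so those results hold for posted prices too. If the arrival times are public and all users bid before the flight, the optimal auction maximizes the sum of virtual valuations [15] and earns $\hat V(B)$.

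## III. Energy Allocation without a Forecast

Let $\theta>0$ be the unique solution of $\theta=c\alpha\,\mathbb E(x-\theta)^+$. Call a user *good* if $x_i>\theta$, and put

$$\rho=\frac\theta c,\qquad q=\alpha\,\mathbb P(x>\theta),\qquad \mu=q+\frac1c,\qquad T=\frac{B}{1+cq}.$$

The *flat rule* serves every good user while its energy permits, and $T$ is its typical hovering time.

Write $y_i=(x_i-\theta)^+$ and $\bar y_i=\mathbb E[y_i\mid s_i]$, and define

$$W(t)=\sum_{t_i\le t}y_i-\rho t,\qquad W_s(t)=\sum_{t_i\le t}\bar y_i-\rho t .$$

These are centered compound Poisson processes, with variance rates $\sigma^2=\alpha\mathbb Ey^2$ and $\sigma_s^2=\alpha\mathbb E\bar y^2>0$.

A user who arrives by time $\tau(S)$ is an *exception* if he is good but refused, or served but not good. Let $L(S)$ be the sum of $|x_i-\theta|$ over the exceptions. Since $\theta|S|=\rho(B-\tau)$, every feasible set satisfies

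$$\sum_{i\in S}x_i=\rho B+W(\tau)-L(S). \tag{2}$$

Whether $t_i\le\tau$ is determined by the decisions on earlier users, so $\mathbb E[(y_i-\bar y_i);t_i\le\tau]=0$. Any policy with forecast $s$ therefore has expected profit

$$\rho B+\mathbb E\,[W_s(\tau)-L(S)]. \tag{3}$$

The next result is essentially that of [9].

**Proposition 3.1.** The flat rule earns at least $\rho B-\theta$ in expectation, and $V(B)\le\rho B$.

Now suppose that the UAV fixes a capacity $k$ and a hovering time $B-ck$ in advance, as in [1]. For private valuations with $F(v)=1-e^{-\lambda v}$, optimal dynamic pricing of $k$ units over a time $t$ earns [1], [2]

$$R_k(t)=\frac1\lambda\log\sum_{i=0}^k\frac{(\alpha t/e)^i}{i!}.$$

**Proposition 3.2.** If $k$ is fixed before any demand information is received, the expected profit is at most $\rho B$, even if a perfect forecast follows. For exponential private valuations,

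$$\max_kR_k(B-ck)=\rho B-\frac{\log B}{2\lambda}+O(1).$$

Appendix A proves both propositions. In the exponential case, one flat price on an undivided battery thus eventually beats optimal dynamic pricing on the best divided one. To exceed $\rho B$, the UAV must use a forecast to stop where $W$ is high.

## IV. Value of a Perfect Forecast

Moving the hovering time requires exceptions, and these are cheap only for payments close to $\theta$. The resulting scale is the unique $G=G(B)>0$ with

$$G^2=B\,\mathbb E\big(1-G|x-\theta|\big)^+. \tag{4}$$

**Proposition 4.1.** For every forecast $s$ and all $B,\delta>0$,

$$V_s(B)-V(B)\le2\theta+\frac{c\sigma_s^2}{\delta}+\alpha B\,\mathbb E\big(\delta-|x-\theta|\big)^+ .$$

In particular, $V_s(B)-V(B)\le2\theta+(\alpha+c\sigma_s^2)G(B)$.

Appendix B contains the proof. To obtain exact asymptotics, define for $z\ge0$

$$m_+(z)=\alpha\,\mathbb P(0<x-\theta\le z),\qquad m_-(z)=\alpha\,\mathbb P(0\le\theta-x\le z).$$

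Shifting the hovering time by $h$ takes about $\mu|h|$ exceptions. The cheapest ones cost about

$$\Gamma_B(h)=\int_0^\infty\big(\mu|h|-T\,m_{\operatorname{sgn}h}(z)\big)^+dz\ \in[0,\infty],$$

with $\Gamma_B(0)=0$. Let $Z$ be a standard two-sided Brownian motion.

**Theorem 4.1.** Under Assumption 2.1, the position of $\theta$ in the distribution of $x$ determines three regimes.

- In the *gap regime*, $\theta$ is at distance $d>0$ from the support. Then $\hat V(B)-V(B)\le2\theta+c\sigma^2/d$ for all $B$.
- In the *diffuse regime*, $\theta$ is in the support but is not an atom. Then $G\to\infty$, $G=o(\sqrt B)$, and
$$\hat V(B)-V(B)\sim\mathbb E\sup_{h\in\mathbb R}\{\sigma Z(h)-\Gamma_B(h)\}=\Theta(G(B)). \tag{5}$$
- In the *atom regime*, $\mathbb P(x=\theta)>0$. With $T'=B/(1+c\alpha\mathbb P(x\ge\theta))$,
$$\hat V(B)-V(B)\sim\sigma\sqrt{2(T-T')/\pi}. \tag{6}$$

Appendix C contains the proof.

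Suppose that $\mathbb P(|x-\theta|\le z)=\Theta(z^\beta)$ as $z\downarrow0$, for some $\beta>0$. Then (4) and (5) give a value of order $B^{1/(2+\beta)}$. By choosing $\alpha$, we can place $\theta$ at any positive point below the top of the support. Together with (6), this realizes every exponent in $(0,1/2]$.

The contrast with the multisecretary problem has a simple explanation. A seller with a fixed capacity and deadline must correct random deviations in sales, and near-threshold users make the corrections cheap. Our online UAV has nothing to correct, because unused capacity turns into hovering time. Near-threshold users mainly help the clairvoyant UAV, which uses them to steer its hovering time.

The theorem fixes the distribution. Uniformly over distributions, a large battery does not make foresight negligible.

**Proposition 4.2.** For $B>c$, with the supremum taken over all arrival rates and all payment distributions satisfying Assumption 2.1,

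$$2-\frac{2c}B\le\sup\frac{\hat V(B)}{V(B)}\le\frac{2B}{B-c}.$$

Appendix D contains the proof.

## V. Flat Pricing with a Noisy Forecast

We now assume a density at $\theta$ and allow any signal. We use the following fact [12, Eqs. (1.8), (2.5)]: for $a,b>0$,

$$\mathbb E\max_{h\in\mathbb R}\{aZ(h)-bh^2\}=\kappa\Big(\frac{a^4}{2b}\Big)^{1/3},\qquad\kappa=0.996193\ldots \tag{7}$$

**Theorem 5.1.** Suppose that Assumption 2.1 holds and that the CDF of $x$ has a derivative $g>0$ at $\theta$. For every forecast $s$,

$$V_s(B)-V(B)\sim\frac{\kappa}{1+cq}\big(\alpha g\,c^2\sigma_s^4\,B\big)^{1/3}. \tag{8}$$

Moreover, for each $\epsilon>0$ there is a finite set $\mathcal U\subset\mathbb R$, independent of $B$, with which Algorithm 1 collects at least a fraction $1-\epsilon$ of this gain for all large $B$.

> **Algorithm 1: Forecast-based flat threshold**
>
> 1. Set $\zeta=\mu^2/(2\alpha gT)$.
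> 2. Among $h\in\{uB^{2/3}:u\in\mathcal U\}$, choose one that maximizes $W_s(T+h)-\zeta h^2$.
> 3. Set $\theta_h=\theta+\mu h/(\alpha gT)$.
> 4. Serve every user with $x_i>\theta_h$ while energy permits.

Appendix E contains the proof. Intuitively, a shift of $h$ in the hovering time can gain about $\sigma_s\sqrt{|h|}$ and costs about $\zeta h^2$. The best shift is of order $B^{2/3}$, and changing the threshold by order $B^{-1/3}$ produces it.

The quality of the forecast enters (8) only through $\sigma_s$. In particular, arrival times alone capture the fraction $\big((\mathbb Ey)^2/\mathbb Ey^2\big)^{2/3}$ of the value of a perfect forecast.

As an example, take the exponential private valuations of [1], and let $we^w=c\alpha/e$. Then $\theta=w/\lambda$, $q=w/c$, $\alpha g=\lambda q$ and $\sigma^2=2q/\lambda^2$. Relative to $\rho B=wB/(\lambda c)$, the schemes compare as follows.

- Dividing the battery and pricing dynamically loses $(2\lambda)^{-1}\log B+O(1)$.
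- The flat price $(1+w)/\lambda$ loses at most $w/\lambda$.
- An optimal auction before the flight gains $(1+o(1))\frac{\kappa w}{\lambda(1+w)}(4B/c)^{1/3}$.
- Posted prices with known arrival times asymptotically gain the fraction $(2e^{1+w})^{-2/3}$ of that amount, which is about 17% when $w=1$.

## VI. Conclusion

When hovering and service share a battery, a forecast lets the UAV choose where its selling horizon ends. We determined the value of this choice for perfect forecasts under a second-moment assumption, and for noisy forecasts under a positive density at the threshold.

Two questions remain open here. For noisy forecasts without such a density, we prove only upper bounds. We also do not treat errors in the forecast arrival times.

## Appendix A: Proof of Propositions 3.1 and 3.2

Without a forecast, $W$ is a martingale and $\tau\le B$ is a stopping time. So (2) gives $V(B)\le\rho B$.

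Let $A(t)$ count the good users up to time $t$, with $A(t)=0$ for $t<0$. Put $\tau'=\inf\{t\ge0:t+cA(t)\ge B-c\}$. The flat rule serves all good users up to and including $\tau'$. Its expected profit is therefore at least

$$\mathbb E\Big[\theta A(\tau')+\sum_{t_i\le\tau'}y_i\Big]=\rho\,\mathbb E[cA(\tau')+\tau']\ge\rho B-\theta .$$

This proves Proposition 3.1. By (2), it also shows that the flat rule has $\mathbb EL\le\theta$.

For a fixed $k$, the profit is at most $\theta k+\sum_{t_i\le B-ck}y_i$, which has mean $\rho B$.

In the exponential case, $x=v-1/\lambda$. With $w=\lambda\theta$ we have $q=(\alpha/e)e^{-w}=w/c=\lambda\rho$. For $t=B-ck$, it follows that

$$e^{\lambda(R_k(t)-\rho B)}=\sum_{i=0}^ke^{-w(k-i)}\,\mathbb P(\mathrm{Poi}(qt)=i).$$

If $t\ge T/2$, all the Poisson probabilities are $O(B^{-1/2})$, and so is the sum. If $t<T/2$, then $k>qT$, and the sum is at most

$$e^{-wqT/4}+\mathbb P\big(\mathrm{Poi}(qT/2)>3qT/4\big)=O(1/B).$$

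For $k=\lfloor qT\rfloor$ we have $qt=k+O(1)$, so the term $i=k$ is $\Theta(B^{-1/2})$ by Stirling's formula. Taking logarithms finishes the proof. ∎

## Appendix B: Proof of Proposition 4.1

For integers $0\le k\le B/c$, let $b_k=B-ck$. Let $L_k$ be the minimum of $L(S)$ over feasible sets of size $k$, with $L_k=\infty$ if there is none. Let the flat rule serve $k_0$ users, and put $\tau_0=b_{k_0}$. Then $\mathbb EL_{k_0}\le\theta$ and $\mathbb EW_s(\tau_0)=0$. By (3),

$$V_s(B)\le\rho B+\mathbb EX_s,\qquad X_s:=\max_k\{W_s(b_k)-W_s(\tau_0)-L_k\}. \tag{9}$$

By (2), equality holds for a perfect forecast.

*Step 1: The cost of moving away from $\tau_0$.* Put $U(t)=A(t)-(B-t)/c$. For $t\ge0$,

$$U(t)=\mu(t-T)+A(t)-qt. \tag{10}$$

The flat rule serves at least $k$ users exactly when $A(b_k)\ge k$. Hence

$$\{k_0=k\}=\{U(b_k-c)<0\le U(b_k)\}. \tag{11}$$

The integer $U(b_k)=A(b_k)-k$ drops by at least one when $k$ increases by one. A feasible set of size $k$ therefore has at least $|U(b_k)|\ge|k-k_0|$ exceptions. Each exception costs at least $\delta-(\delta-|x_i-\theta|)^+$, so

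$$L_k\ge\frac\delta c\,|b_k-\tau_0|-D_\delta,\qquad D_\delta:=\sum_{t_i\le B}(\delta-|x_i-\theta|)^+. \tag{12}$$

*Step 2: Time reversal.* By the strong Markov property, the users after $\tau_0$ form a fresh marked Poisson process $\Pi^+$, independent of the past.

Let $\Pi^-$ be the original process with the interval $[0,(\tau_0-c)^+]$ reflected. We claim that $\Pi^-$ also has the original law. For each $k$, reflecting the deterministic interval $[0,(b_k-c)^+]$ preserves the law. It also preserves the event (11), which depends on that interval only through its number of good users. Summing over $k$ proves the claim.

Let $W_s^\pm$ be the process $W_s$ built from $\Pi^\pm$. For $a>0$, put

$$Q^\pm(a)=\sup_{h\ge0}\{\pm W_s^\pm(h)-ah\},\qquad Q(a)=Q^+(a)+Q^-(a).$$

For $k\le k_0$, we have $W_s(b_k)-W_s(\tau_0)=W_s^+(b_k-\tau_0)$. For $k>k_0$, almost surely

$$W_s(b_k)-W_s(\tau_0-c)=-W_s^-(\tau_0-c-b_k).$$

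In that case also $W_s(\tau_0-c)-W_s(\tau_0)\le\rho c=\theta$, because $W_s$ only jumps upward. Thus, for all $k$,

$$W_s(b_k)-W_s(\tau_0)\le\theta+Q(a)+a|b_k-\tau_0|. \tag{13}$$

*Step 3: Taking expectations.* Kingman's inequality [16] states that a random walk started at 0, whose i.i.d. steps have mean $-m<0$ and variance $v$, has expected supremum at most $v/(2m)$. Applying it on dyadic time grids and using monotone convergence gives

$$\mathbb EQ^\pm(a)\le\sigma_s^2/(2a). \tag{14}$$

By (12) and (13),

$$-L_{k_0}\le X_s\le\theta+Q(\delta/c)+D_\delta. \tag{15}$$

The first claim follows from (9), (14), (15) and Proposition 3.1. For the second, take $\delta=1/G$, for which (4) gives $\mathbb ED_\delta=\alpha G$. ∎

## Appendix C: Proof of Theorem 4.1

The gap regime is Proposition 4.1 with $\delta=d$. In the other two regimes we may replace $V(B)$ by $\rho B$, by Proposition 3.1. Below, "w.h.p." means with probability tending to one.

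### A. The diffuse regime

Since $\theta$ is in the support, (4) forces $G\to\infty$. Dominated convergence then gives $G^2/B\to\mathbb P(x=\theta)=0$. Put

$$n=G^2,\qquad\delta=1/G,\qquad\gamma_B(u)=\Gamma_B(nu)/G,\qquad M_s=\sup_u\{\sigma_sZ(u)-\gamma_B(u)\}.$$

We prove, for every forecast $s$, that

$$\mathbb EM_s=\Theta(1)\qquad\text{and}\qquad\mathbb EX_s/G-\mathbb EM_s\to0. \tag{16}$$

For $s=x$, this gives (5) by (9) and Brownian scaling. We work along an arbitrary sequence $B\to\infty$.

*Step 1: The size of $M_s$.* Restricting the integral in $\Gamma_B$ to $[0,\delta]$ and using (4) gives $\gamma_B(u)\ge\mu|u|-\alpha$. Hence

$$0\le M_s\le\alpha+\sup_u\{\sigma_sZ(u)-\mu|u|\}, \tag{17}$$

and the right side is integrable. The same lower bound on $\gamma_B$ shows that restricting $M_s$ to $|u|\le K$ changes it with a probability that vanishes as $K\to\infty$, uniformly in $B$.

By (4), $B\,\mathbb P(|x-\theta|\le\delta)\ge n$. So for at least one sign, $Tm_\pm(\delta)\ge\mu nu_0$, where $u_0=\alpha/(2\mu(1+cq))$. For that sign, $\gamma_B(\pm u_0)\le\mu u_0$. Therefore $\mathbb EM_s\ge\mathbb E(\sigma_sZ(u_0)-\mu u_0)^+>0$, which proves the first part of (16).

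*Step 2: The process near $\tau_0$.* By (10) and (11), $\tau_0/T\to1$ in probability. We first control the interval $(\tau_0-c,\tau_0]$, which the reversal leaves out.

For an interval $I$, let $Y(I)=\sum_{t_i\in I}(1+\bar y_i)$. Suppose that $k_0=k$ and $b_k\ge c$. Then $U(b_{k+1})=-r$ for some integer $r\ge1$, and $(b_{k+1},b_k]$ contains at least $r-1$ good users. The users in this interval are independent of $U(b_{k+1})$. For fixed $r$, the events $\{U(b_{k+1})=-r\}$ are disjoint in $k$. Summing over $k$ and then over $r$ gives

$$\mathbb E\big[Y((\tau_0-c,\tau_0]);\ \tau_0\ge c\big]\le\mathbb E\big[Y((0,c])\,(1+A(c))\big]<\infty .$$

So $U(\tau_0)$, and the oscillations of $U$ and $W_s$ over $[\tau_0-c,\tau_0]$, are bounded in probability.

Fix $K$. Since $n=o(B)$, we have $\tau_0>Kn+c$ w.h.p. Apply Donsker's theorem and the functional law of large numbers to $\Pi^+$ and $\Pi^-$, recalling that the past and future of $\tau_0$ are independent. On $[-K,K]$ we obtain

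$$Z_B(u):=\frac{W_s(\tau_0+nu)-W_s(\tau_0)}G\ \Rightarrow\ \sigma_sZ(u),\qquad\sup_{|u|\le K}\Big|\frac{U(\tau_0+nu)}n-\mu u\Big|\xrightarrow{\ \mathbb P\ }0. \tag{18}$$

*Step 3: The loss near $\tau_0$.* Let $C_\pm(t,z)$ count the users up to time $t$ whose payments lie in the range defining $m_\pm(z)$.

If $U(b_k)=r>0$, the best set of size $k$ drops the $r$ lowest good users. If $U(b_k)=-r<0$, it adds the $r$ highest users who are not good. In both cases, with the corresponding sign,

$$L_k=\int_0^\infty\big(r-C_\pm(b_k,z)\big)^+dz. \tag{19}$$

This includes the case $L_k=\infty$.

For fixed $t$, the process $z\mapsto C_\pm(t,z)$ has the law of $N(tm_\pm(z))$, where $N$ is a unit-rate Poisson process. For each $\eta\in(0,1)$, the variable $\sup_{\xi\ge0}(|N(\xi)-\xi|-\eta\xi)$ is almost surely finite. Use this at $t=(1-\eta)T$ and $t=(1+\eta)T$, together with monotonicity in $t$. Then w.h.p., for all $|t-T|\le\eta T$ and all $z$,

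$$(1-\eta)^2Tm_\pm(z)-\eta n\le C_\pm(t,z)\le(1+\eta)^2Tm_\pm(z)+\eta n .$$

Write $b_k=\tau_0+nu$, fix $\epsilon>0$, and take $\eta<\mu\epsilon/2$. By (18) and (19), w.h.p. all $k$ with $\epsilon\le|u|\le K$ satisfy

$$\gamma_B\Big(\pm\frac{|u|-2\eta/\mu}{(1+\eta)^2}\Big)\le\frac{L_k}G\le\gamma_B\Big(\pm\frac{|u|+2\eta/\mu}{(1-\eta)^2}\Big),\qquad\pm=\operatorname{sgn}u .$$

On each half-line, $\gamma_B$ is nondecreasing in $|u|$. Taking $\eta$ small enough in terms of $\epsilon$ and $K$ therefore gives

$$\gamma_B(u-\epsilon\operatorname{sgn}u)\le L_k/G\le\gamma_B(u+\epsilon\operatorname{sgn}u). \tag{20}$$

Let $X_s^K$ be the maximum in (9) restricted to $|u|\le K$. Define $J_B(\psi)=\sup_{|u|\le K}\{\psi(u)-\gamma_B(u)\}$, and let $\omega_B$ be the modulus of continuity of $Z_B$. We claim that w.h.p.

$$|X_s^K/G-J_B(Z_B)|\le\omega_B(3\epsilon)+L_{k_0}/G. \tag{21}$$

To bound $X_s^K$ from above, compare a grid point $u$ with $u-\epsilon\operatorname{sgn}u$ using (20), or with $0$ if $|u|<\epsilon$.

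To bound it from below, take any $u'$ with $3\epsilon\le|u'|\le K$. The grid spacing $c/n$ tends to zero, so there is a grid point $u$ of the same sign with $|u'|-2\epsilon\le|u|\le|u'|-\epsilon$. For this point, (20) gives $L_k/G\le\gamma_B(u')$. If $|u'|<3\epsilon$, use $k_0$ instead. This proves (21).

Since $\epsilon$ is arbitrary and $\mathbb EL_{k_0}\le\theta$, (18) and (21) give $X_s^K/G-J_B(Z_B)\to0$ in probability. Every $J_B$ is 1-Lipschitz in the uniform norm. By Skorokhod's representation theorem, for each bounded Lipschitz function $\chi$,

$$\mathbb E\chi(X_s^K/G)-\mathbb E\chi(J_B(\sigma_sZ))\to0. \tag{22}$$

*Step 4: Removing the restriction.* Use (12) and (13) with $a=\delta/(2c)$. Each term of (9) with $|u|>K$ is at most

$$\theta+Q(a)+D_\delta-KG/(2c).$$

The term $k_0$ equals $-L_{k_0}$, and $\mathbb E[Q(a)+D_\delta+L_{k_0}]=O(G)$. Markov's inequality gives $\mathbb P(X_s\ne X_s^K)=O(1/K)$, uniformly for large $B$. With Step 1 and (22), we conclude that

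$$\mathbb E\chi(X_s/G)-\mathbb E\chi(M_s)\to0. \tag{23}$$

*Step 5: Uniform integrability.* The variables $M_s$ are uniformly integrable by (17). For $X_s/G$ we use (15). Here $L_{k_0}/G\to0$ in $L^1$, and $D_\delta$ has mean $\alpha G$ and variance at most $\delta\,\mathbb ED_\delta=\alpha$. It remains to treat $aQ^\pm(a)$ as $a\to0$.

Let $Q_H^\pm(a)$ be the supremum restricted to $h\le H/a^2$. By Doob's inequality, $aQ^\pm_H(a)$ is bounded in $L^2$ for fixed $H$. It converges in law to $\sup_{0\le u\le H}\{\sigma_sZ(u)-u\}$, whose mean tends to $\sigma_s^2/2$ as $H\to\infty$. This limit equals the upper bound on $\mathbb E[aQ^\pm(a)]$ from (14), so

$$\lim_{H\to\infty}\limsup_{a\to0}\mathbb E\big[aQ^\pm(a)-aQ_H^\pm(a)\big]=0 .$$

The difference is nonnegative, so $aQ^\pm(a)$ is uniformly integrable along our sequence. Truncating the identity function in (23) now proves (16).

### B. The atom regime

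By (2), $\hat V(B)-\rho B=\mathbb E\max_k\{W(b_k)-L_k\}$. Let $A'(t)$ count the users up to time $t$ with $x_i\ge\theta$, and fix a small $\epsilon>0$. The functional law of large numbers gives the following two statements w.h.p.

- If $b_k\in[T'+\epsilon B,T-\epsilon B]$, then $A(b_k)\le k\le A'(b_k)$, so $L_k=0$.
- If $b_k\notin[T'-\epsilon B,T+\epsilon B]$, then every feasible set of size $k$ has at least $\epsilon B/(2c)$ exceptions with $x_i\ne\theta$.

Choose $z>0$ with $\alpha\mathbb P(0<|x-\theta|\le z)<\epsilon/(4c)$. Then w.h.p. $L_k\ge z\epsilon B/(4c)$ for all $k$ of the second kind. These $k$ cannot attain the maximum, since $\sup_{t\le B}|W(t)|/\sqrt B$ is bounded in $L^2$.

Applying Donsker's theorem and letting $\epsilon\downarrow0$ gives

$$B^{-1/2}\max_k\{W(b_k)-L_k\}\ \Rightarrow\ \sigma\max_{T'/B\le u\le T/B}Z(u).$$

The left side is bounded in absolute value by $B^{-1/2}(\sup_{t\le B}|W(t)|+L_{k_0})$, so the means converge. The reflection principle gives (6). ∎

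## Appendix D: Proof of Proposition 4.2

Every feasible set earns at most $\theta B/c+\sum_{t_i\le B}y_i$. Thus $\hat V(B)\le2\rho B$, and Proposition 3.1 gives the upper bound.

For the lower bound, let ordinary users with payment $1$ arrive at rate $\nu$, and let rare users with payment $1+1/(c\eta)$ arrive at rate $\eta$. Then $\theta=1$, so $V(B)\le B/c$. Put $j=\lceil B/c\rceil-1$.

The clairvoyant UAV serves one rare user if any arrives by time $B-c$. Otherwise it serves $j$ ordinary users, provided they arrive by time $B-cj>0$. As $\nu\to\infty$ and $\eta\to0$, its expected profit tends to $(B-c)/c+j\ge2(B/c-1)$. ∎

## Appendix E: Proof of Theorem 5.1

*Upper bound.* We are in the diffuse regime, and $m_\pm(z)\sim\alpha gz$ as $z\downarrow0$. By (4), $G\sim(gB)^{1/3}$. For fixed $K$, we have $\Gamma_B(h)=(1+o(1))\zeta h^2$ uniformly on $|h|\le KG^2$, because the integrand vanishes outside a shrinking neighborhood of $z=0$.

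So $\gamma_B$ converges to a parabola, locally uniformly. Step 1 of Appendix C, Brownian scaling and (7) give

$$G\,\mathbb EM_s\sim\mathbb E\max_h\{\sigma_sZ(h)-\zeta h^2\}=\kappa\big(\alpha gT\sigma_s^4/\mu^2\big)^{1/3}.$$

Since $T/\mu^2=c^2B/(1+cq)^3$, this is the right side of (8). The upper bound follows from (9), (16) and Proposition 3.1.

*Lower bound.* Fix $u$ and put $h=uB^{2/3}$. Let $S_h$ and $\tau_h$ be the served set and the hovering time under the flat threshold $\theta_h$. Users above this threshold form a Poisson process $A_h$ of rate $q_h=q-\mu h/T+o(B^{-1/3})$. Hence

$$T_h:=B/(1+cq_h)=T+h+o(B^{2/3}).$$

The analogues of (10) and (11) give

$$|\tau_h-T_h|\le c+c\sup_{t\le B}|A_h(t)-q_ht|.$$

The right side has mean $O(\sqrt B)$, so $\mathbb E|\tau_h-T-h|=o(B^{2/3})$. For fixed $h$, the time $\tau_h$ is a stopping time of the marked arrival process. Therefore

$$\mathbb E|W_s(\tau_h)-W_s(T+h)|^2=\sigma_s^2\,\mathbb E|\tau_h-T-h|=o(B^{2/3}).$$

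The exceptions of $S_h$ are of two kinds.

- Some have payments between $\theta$ and $\theta_h$. The sum of $|x_i-\theta|$ over all users in that range is a compound Poisson process with mean rate $\frac12\alpha g(\theta_h-\theta)^2+o(B^{-2/3})$ and variance rate $O(1/B)$. At time $\tau_h$, it equals $\zeta h^2+o(B^{1/3})$ in $L^1$.
- The others are good users refused for lack of energy. They arrive within time $c$ after the energy first falls to $c$ or below. By the strong Markov property, they cost at most $\rho c=\theta$ in expectation.

Combining these estimates,

$$W_s(\tau_h)-L(S_h)\ge W_s(T+h)-\zeta h^2-e_h,\qquad e_h\ge0,\quad\mathbb Ee_h=o(B^{1/3}).$$

Algorithm 1 chooses $h$ from the forecast alone, so (3) applies to it. The error at the chosen $h$ is at most the sum of the finitely many $e_h$. Since $\mathbb EW_s(T)=0$, the algorithm earns at least

$$\rho B+\mathbb E\max_{h\in B^{2/3}\mathcal U}\{W_s(T+h)-W_s(T)-\zeta h^2\}-o(B^{1/3}).$$

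The product $\zeta B$ does not depend on $B$. The multivariate central limit theorem, with bounded second moments, shows that the expectation above equals

$$B^{1/3}\Big(\mathbb E\max_{u\in\mathcal U}\{\sigma_sZ(u)-\zeta Bu^2\}+o(1)\Big).$$

Let $\mathcal U$ increase to $\mathbb Q$ through finite sets containing $0$. By monotone convergence and (7), the coefficient of $B^{1/3}$ tends to that in (8). Since $V(B)\le\rho B$, both claims follow. ∎
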